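# On the enumeration of non-dominated arborescences, cuts and matchings with imprecise weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When weights are only known to lie in intervals, the natural answer to an optimisation problem is its set of non-dominated solutions. Recent work enumerates this set for spanning trees and matroid bases. We prove that the non-dominated arborescences (directed spanning trees) of any digraph can be enumerated with polynomial delay and in polynomial space, although deciding whether a given arc belongs to one of them is NP-hard. The algorithm also accepts bounds on weight differences between arcs with the same head, and it covers shortest paths with positive interval weights. We then show that polynomial-time optimisation does not suffice for such a result. Unless P = NP, neither the non-dominated $s$–$t$ cuts nor the non-dominated perfect matchings of a general graph can be enumerated in output-polynomial time.

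## 1 Introduction

Intervals are among the simplest models of imprecise costs in combinatorial optimisation (see the monograph [11]). A decision maker facing them may ask for one robust solution, or for every solution that the available information does not rule out. The second request is an enumeration problem.

For spanning trees, Yaman et al. [17] characterised these non-dominated solutions and the *possible* edges, which occur in at least one of them. Davot, Destercke and Savourey [5] proposed to enumerate the trees by testing edges against partial solutions, and later treated matroids with Vu [6].¹ An older approach, due to Steuer [16], pivots between adjacent vertices of a polytope. Pivoting suits matroids, because adjacent bases differ by a single swap. For arborescences, earlier work has addressed the minimax regret criterion [4].

Both approaches meet an obstacle once the edges are directed. Recognising possible arcs is NP-complete for paths in acyclic digraphs [3,11], and paths reduce to arborescences (Corollary 1). Single swaps do not connect the solutions either: the same reduction, applied to two long disjoint paths of equal weight, gives just two non-dominated arborescences, which differ in many arcs.

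This raises a broader question. With precise weights, a polynomial optimisation algorithm is enough to list all optimal solutions with polynomial delay [12]. Is it enough with intervals? We obtain the following answers, which to our knowledge are new.

- The non-dominated arborescences of any digraph can be enumerated with polynomial delay and in polynomial space (Theorem 1). This holds for intervals, and more generally for bounds on the differences between arcs with a common head.
- Unless P = NP, no output-polynomial algorithm exists for $s$–$t$ cuts or for perfect matchings in general graphs. The same holds for arborescences if arcs with different heads may be required to have equal weights (Theorem 2).

Hardness results of the second kind are known in multiobjective optimisation [1], where a few parameters determine all the weights. In our results on cuts and matchings, each weight varies independently.

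The algorithm combines two ideas. We first reveal an unknown arborescence in an adaptive order, chosen so that the revealed arcs fix the corresponding part of an optimality certificate. We then show that a partial certificate has a least completion, which can be computed in polynomial time.

Section 2 fixes the notation and defines our partial solutions. Section 3 studies the certificates, and Section 4 derives the algorithm. Section 5 contains the hardness results.

¹ We rely on no result of [5,6]. Lemma 2 of [5] does not hold as stated. In a triangle with $a=[1,1]$, $b=[2,2]$ and $e=[0,3]$, it turns the non-dominated tree $\{a,b\}$ into $\{b,e\}$, which is dominated by $\{a,e\}$.

## 2 Notations and problem description

### 2.1 Digraph

**Arborescence.** Let $D=(V,A)$ be a loopless digraph with $n\ge2$ vertices. Parallel arcs are allowed. An arc *leaves* a set $U\subseteq V$ if only its tail is in $U$, and *enters* $U$ if only its head is in $U$.

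An *arborescence rooted at $v$* is a spanning tree whose arcs all point away from $v$. Unless another root is named, arborescences are rooted at a fixed vertex $r$, from which we assume every vertex is reachable. For $v\ne r$, we write $T(v)$ for the arc of the arborescence $T$ with head $v$.

**Return arcs.** No arborescence uses an arc with head $r$. We delete these arcs and add one *return arc* from each other vertex to $r$. From now on $D$ is strongly connected, and $m=|A|$.

**Weights.** For $R:A\to\mathbb R$, let $R(T)=\sum_{e\in T}R(e)$. Let $\tau_R(v)$ be the minimum weight of an arborescence rooted at $v$, which can be computed in time $O(nm)$ with Edmonds' algorithm [7]. A *shift* of $R$ adds to each arc a number that depends only on its head. Shifts preserve the weight differences between arborescences with the same root.

### 2.2 Imprecise weights and problem description

**Definition 1.** *A system of* local bounds *gives an integer $d(e,f)$ for each ordered pair of arcs with the same head, such that $d(e,e)=0$ and $d(e,h)\le d(e,f)+d(f,h)$. Between return arcs, $d=0$. A* realization *is a function $R:A\to\mathbb R$ such that*
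$$R(f)-R(e)\le d(e,f)\qquad\text{whenever $e$ and $f$ have the same head.}$$

Let $M\ge1$ bound all the $|d(e,f)|$. Any consistent family of finite rational bounds can be brought to this form by scaling and a shortest path computation. Every shift of a realization is a realization.

Intervals $[\underline\omega_e,\overline\omega_e]$ are the special case
$$d(e,f)=\overline\omega_f-\underline\omega_e\qquad(e\neq f).$$
Indeed, weights chosen in the intervals satisfy these bounds. Conversely, if $R$ satisfies them, then at each head we have $\max_e(\underline\omega_e-R(e))\le\min_f(\overline\omega_f-R(f))$, so some shift of $R$ lies in the intervals.

Local bounds can also express comparisons between two candidate parents of a vertex. If weights are negative log-probabilities, they describe credal sets given by bounds on log-ratios.

A solution $T'$ *dominates* $T$ if $R(T')<R(T)$ for every realization $R$. We want to enumerate the set $\mathcal T$ of non-dominated arborescences. An algorithm has *polynomial delay* if the time before the first output, between two outputs and after the last one is polynomial in the input size. It is *output-polynomial* if its total time is polynomial in the sizes of the input and the output.

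For an arborescence $T$, set $R_T(f)=d(T(v),f)$ if $f$ has head $v\ne r$, and $R_T(f)=0$ if $f$ is a return arc. By the triangle inequality, $R_T$ is a realization. The next lemma adapts a standard argument [17].

**Lemma 1.** *The following are equivalent: $T\in\mathcal T$; $T$ is minimum under $R_T$; $T$ is minimum under some realization.*

*Proof.* For every realization $R$ and every arborescence $T'$,
$$R(T')-R(T)\le\sum_{v\ne r}d(T(v),T'(v))=R_T(T')-R_T(T).$$
Thus $T'$ dominates $T$ exactly when it is lighter than $T$ under $R_T$, which gives the first equivalence. An arborescence that is minimum under some realization cannot be dominated. □

### 2.3 Partial solution

We discover an unknown arborescence by asking questions of the form "by which arc does the path from $r$ to $t$ leave the known part?". The earlier answers determine the next target $t$.

**Definition 2.** *A* partial solution *is a sequence of arcs $S=(e_1,\dots,e_k)$, with heads $v_1,\dots,v_k$, such that each $e_j$ leaves $V_{j-1}$. Here $v_0=r$ and $V_j=\{v_0,\dots,v_j\}$.*

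*It defines weights $w_S$ on the arcs with head in $V_k$. Return arcs get weight $0$. Then, for $j=1,\dots,k$:*

1. *Let $f_j$ be an arc of minimum weight entering $V_{j-1}$. Ties go to the head of smallest index, and then follow a fixed order on the arcs. Let $\theta_j=w_S(f_j)$, and let the* target *$t_j$ be the tail of $f_j$.*
2. *For every arc $f$ with head $v_j$, set $w_S(f)=\theta_j+d(e_j,f)$.*

*An arborescence $T$* agrees *with $S$ if, for each $j\le k$, the arc $e_j$ lies on the path of $T$ from $r$ to $t_j$. We call $S$* extendable *if some $T\in\mathcal T$ agrees with it.*

By induction, $|w_S|\le nM$. The target $t_j$ lies outside $V_{j-1}$ and depends only on $e_1,\dots,e_{j-1}$.

**Lemma 2.** *If $T$ agrees with $S=(e_1,\dots,e_k)$ and $k<n-1$, then $T$ agrees with $(S,e)$ for exactly one arc $e$ leaving $V_k$.*

*Proof.* The arcs of $T$ with head in $V_k$ are $e_1,\dots,e_k$, so no arc of $T$ enters $V_k$. The path of $T$ from $r$ to $t_{k+1}$ therefore leaves $V_k$ exactly once. □

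## 3 Preliminary results

Our optimality certificates are weight functions of the following kind. Up to sign, they are the max-balanced weights of Schneider and Schneider [15].

**Definition 3.** *A function $R:A\to\mathbb R$ is* balanced *if every arc is a heaviest arc of some directed cycle.*

A directed cycle that crosses a cut does so in both directions. Hence, for a balanced $R$ and $\varnothing\ne U\subsetneq V$,
$$\min\{R(e): e\text{ leaves }U\}=\min\{R(e): e\text{ enters }U\}.\tag{1}$$

Starting from one vertex, we may grow a tree by repeatedly adding a lightest arc that leaves the current vertex set. We call such a sequence of arcs *greedy*.

The next lemma is a form of weight splitting [8]. Its use of $\tau_R$ comes from the tree formula of Freidlin and Wentzell [9].

**Lemma 3.** *Let $R:A\to\mathbb R$.*

*(a) Suppose that $R$ is balanced. For any root, a greedy sequence of $n-1$ arcs is a minimum arborescence. The function $\tau_R$ is constant, and every minimum arborescence is a minimum spanning tree of the underlying undirected multigraph.*

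*(b) For any $R$, the shift $e\mapsto R(e)+\tau_R(\operatorname{head}e)$ is balanced.*

*Proof.* (a) By (1), each greedy arc is lightest among all arcs crossing the current cut, in either direction. The sequence is thus a run of Prim's algorithm [13] on the underlying multigraph, and it yields a minimum spanning tree. Since all arborescences are spanning trees, $\tau_R(v)$ equals the minimum spanning tree weight for every $v$. All three claims follow.

(b) Let $f$ be an arc from $z$ to $v$, and let $T$ be a minimum arborescence rooted at $v$. Let $e$ be an arc on the path of $T$ from $v$ to $z$, and let $y$ be its head. Then $T+f-e$ is an arborescence rooted at $y$, so
$$R(e)+\tau_R(y)\le R(f)+\tau_R(v).$$
After the shift, $f$ is therefore a heaviest arc of the cycle formed by $f$ and this path. □

With each arborescence $T$ we associate the function
$$B_T(e)=R_T(e)+\tau_{R_T}(\operatorname{head}e)-\tau_{R_T}(r).$$
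It is a balanced realization, it vanishes on the return arcs, and $|B_T|\le2nM$. For an arc $f$ with head $v\ne r$,
$$B_T(f)=B_T(T(v))+d(T(v),f).\tag{2}$$

The definition of $B_T$ involves all of $T$. Our choice of targets nevertheless lets us read part of it from a partial solution.

**Lemma 4.** *Let $T\in\mathcal T$ agree with $S=(e_1,\dots,e_k)$.*

*(a) $B_T=w_S$ on all arcs with head in $V_k$.*

*(b) For $j\le k$, the path of $T$ from $v_j$ to $t_j$ avoids $V_{j-1}$, and each of its arcs has $B_T$-weight at most $\theta_j$.*

*(c) If $j<i\le k$ and $t_j\notin V_{i-1}$, then the tail of $e_i$ is not in $V_{j-1}$.*

*Proof.* By Lemma 1, $T$ is a minimum arborescence under $R_T$, and hence under its shift $B_T$. By Lemma 3(a), it is a minimum spanning tree under $B_T$.

We prove (a) and (b) by induction on $j$. Suppose that $B_T=w_S$ on the arcs with head in $V_{j-1}$, which is true for $j=1$. Then $f_j$ is a lightest arc entering $V_{j-1}$ under $B_T$, and its weight is $\theta_j$. By (1),
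$$B_T(e)\ge\theta_j\quad\text{for every arc $e$ leaving }V_{j-1}.\tag{3}$$

No arc of $T$ enters $V_{j-1}$. Hence $f_j\notin T$, and the path of $T$ from $v_j$ to $t_j$ avoids $V_{j-1}$. Since $V_{j-1}$ spans a subtree of $T$, the undirected cycle of $T+f_j$ contains both this path and $e_j$. As $T$ is a minimum spanning tree, no arc of this cycle is heavier than $f_j$. This proves (b) for $j$.

Together with (3), it also gives $B_T(e_j)=\theta_j$. By (2), $B_T=w_S$ on the arcs with head $v_j$, which completes the induction.

For (c), the arc $f_j$ still enters $V_{i-1}$, so $\theta_i\le\theta_j$. If $\theta_i<\theta_j$, then $B_T(e_i)<\theta_j$. By (3), $e_i$ does not leave $V_{j-1}$, so its tail is outside $V_{j-1}$.

Suppose that $\theta_i=\theta_j$. Since $f_j$ was a candidate at step $i$, the tie-breaking rule puts the head of $f_i$ in $V_{j-1}$. So $f_i$ was also a candidate at step $j$. Both steps break ties by the same order, so $f_i=f_j$ and $t_i=t_j$. The arc $e_i$ thus lies on the path of $T$ from $r$ to $t_j$, after $e_j$. By (b), its tail is not in $V_{j-1}$. □

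## 4 Enumerating algorithm

We first complete partial certificates, then use the completion to test extendability, and finally assemble the enumeration.

### 4.1 The least balanced realization

Functions on $A$ are compared pointwise. For $w:A\to\mathbb Z$, define
$$\operatorname{bal}(w)(e)=\min_{C\ni e}\ \max_{a\in C}w(a),\qquad \operatorname{real}(w)(e)=\max_f\,\bigl(w(f)-d(e,f)\bigr).$$
Here $C$ ranges over directed cycles, and $f$ over the arcs with the same head as $e$. Both functions are integer-valued and at least $w$.

The function $\operatorname{bal}(w)$ is the least balanced function above $w$. Indeed, if $C$ attains the minimum for $e$, then $\operatorname{bal}(w)(a)\le\operatorname{bal}(w)(e)$ for all $a\in C$. Moreover, if $R\ge w$ is balanced, a cycle on which $e$ is heaviest for $R$ shows that $\operatorname{bal}(w)(e)\le R(e)$.

Likewise, $\operatorname{real}(w)$ is the least realization above $w$. It is a realization by the triangle inequality, and any realization $R\ge w$ satisfies $R(e)\ge w(f)-d(e,f)$.

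Each operator takes $O(m^2)$ operations. For $\operatorname{bal}$, it suffices to compute the strongly connected components at every weight threshold. Algorithm 1 alternates the two.

> **Algorithm 1: least_balanced**
>
> **Data:** $w:A\to\mathbb Z$ with $|w|\le2nM$.
> **Result:** the least balanced realization above $w$.
>
> 1. $b\leftarrow\operatorname{bal}(w)$;
> 2. **while** $\operatorname{real}(b)\ne b$ **do** $b\leftarrow\operatorname{bal}(\operatorname{real}(b))$;
> 3. **return** $b$.

Similar iterations are used for energy games [2], where their running time is pseudo-polynomial. Here, Lemma 3 forces geometric convergence.

**Lemma 5.** *A least balanced realization above $w$ exists, and Algorithm 1 computes it with $O(m^3n\log(mM))$ arithmetic operations.*

*Proof.* Every iterate $b$ is integral, balanced and at least $w$. By induction, it lies below every balanced realization above $w$. One such realization is $B_T+4nM$, for any arborescence $T$. The iterates increase, so the algorithm stops. Its output $R^*$ is a balanced realization, and hence the least one above $w$.

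Consider one iteration. Put $c=\operatorname{real}(b)$ and $\delta=\max_e(c(e)-b(e))$. By Lemma 3(a), $\tau_b$ is a constant $\kappa$. Since $b\le c\le b+\delta$,
$$\kappa\le\tau_c(v)\le\kappa+(n-1)\delta\qquad\text{for all }v.$$
Let $R(e)=c(e)+\tau_c(\operatorname{head}e)-\kappa$. This function is a shift of $c$, so it is a realization. It is balanced by Lemma 3(b), and $w\le c\le R\le b+n\delta$. Consequently
$$R^*\le b+n\delta.$$

The non-negative integer $\Phi=\sum_e(R^*(e)-b(e))$ is therefore at most $mn\delta$. The iteration lowers $\Phi$ by at least $\delta$, so it multiplies $\Phi$ by at most $1-1/(mn)$. Initially $\Phi\le8mnM$. There are thus $O(mn\log(mM))$ iterations, each costing $O(m^2)$ operations. □

### 4.2 Extendable partial solutions

Algorithm 2 builds a single candidate arborescence and checks it.

> **Algorithm 2: is_extendable**
>
> **Data:** a partial solution $S=(e_1,\dots,e_k)$.
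> **Result:** whether $S$ is extendable.
>
> 1. Let $w=w_S$ on the arcs with head in $V_k$, and $w=-2nM$ elsewhere;
> 2. $R^*\leftarrow$ least_balanced$(w)$;
> 3. **for** $i=k+1,\dots,n-1$: let $e_i$ be an arc leaving $V_{i-1}$ of minimum $R^*$-weight, with ties going to the tail of largest index; let $v_i$ be its head and $V_i=V_{i-1}\cup\{v_i\}$;
> 4. $T^*\leftarrow\{e_1,\dots,e_{n-1}\}$;
> 5. **return** whether $T^*$ agrees with $S$ and is minimum under $R_{T^*}$.

**Lemma 6.** *Algorithm 2 decides whether $S$ is extendable, with $O(m^3n\log(mM))$ arithmetic operations.*

*Proof.* Line 2 dominates the running time. If the algorithm returns true, then $S$ is extendable by Lemma 1. Conversely, suppose that some $T\in\mathcal T$ agrees with $S$. We show that $T^*$ passes both checks.

By Lemma 4(a) and the bound $|B_T|\le2nM$, the balanced realization $B_T$ lies above $w$. Hence
$$w\le R^*\le B_T,\tag{4}$$
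and the three functions coincide on the arcs with head in $V_k$.

*Optimality.* Let $j\le k$. Under $R^*$, the lightest arc entering $V_{j-1}$ has weight $\theta_j$, and so does $e_j$. By (1),
$$R^*(e)\ge\theta_j=R^*(e_j)\quad\text{for every arc $e$ leaving }V_{j-1}.\tag{5}$$
So $S$ is greedy for $R^*$, and line 3 continues it greedily. By Lemma 3(a), $T^*$ is minimum under $R^*$. By Lemma 1, it is minimum under $R_{T^*}$.

*Agreement.* Fix $j\le k$, and write $t_j=v_\ell$ in the numbering produced by the algorithm. We have $\ell\ge j$. We claim that the tail of $e_i$ is outside $V_{j-1}$ whenever $j<i\le\ell$.

For $i\le k$, this is Lemma 4(c). For $i>k$, consider the path of $T$ from $v_j$ to $t_j$. It starts in $V_{i-1}$ and ends outside, so one of its arcs $a$ leaves $V_{i-1}$. By Lemma 4(b) and (4), the tail of $a$ is outside $V_{j-1}$, and $R^*(a)\le\theta_j$. By (5), every candidate with tail in $V_{j-1}$ has weight at least $\theta_j$. Line 3 prefers $a$ to all these candidates, which proves the claim.

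Now follow parents in $T^*$, starting from $v_\ell$. The indices decrease, and by the claim they cannot skip $j$. Thus $e_j$ lies on the path of $T^*$ from $r$ to $t_j$. □

### 4.3 The enumerating algorithm

An exact extendability test allows backtracking without dead ends, in the manner of Read and Tarjan [14].

> **Algorithm 3: enumeration**
>
> **Data:** an extendable partial solution $S$ of length $k$, initially empty.
> **Result:** the members of $\mathcal T$ that agree with $S$.
>
> 1. **if** $k=n-1$ **then** output the arcs of $S$;
> 2. **else**, for each arc $e$ leaving $V_k$ such that is_extendable$((S,e))$, call enumeration$((S,e))$.

**Theorem 1.** *For every digraph with local bounds, and in particular with interval weights, Algorithm 3 outputs each non-dominated arborescence exactly once, and nothing else. It uses polynomial space. Its delay is $O(m^4n^2\log(mM))$ arithmetic operations on integers of $O(\log(nM))$ bits.*

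*Proof.* The empty sequence is extendable, since $\mathcal T\ne\varnothing$ by Lemma 1. By Lemma 6, the algorithm visits exactly the extendable partial solutions. By Lemma 2, each $T\in\mathcal T$ agrees with exactly one partial solution of length $n-1$, and this sequence consists of the arcs of $T$. Conversely, the arcs of an extendable sequence of length $n-1$ form a member of $\mathcal T$.

The recursion has depth $n-1$, every call leads to an output, and every call makes at most $m$ tests. So $O(nm)$ tests occur before the first output, between two outputs and after the last one. Lemma 6 gives the delay. All weights computed have absolute value $O(nM)$, and only the current branch is stored. □

**Corollary 1.** *The non-dominated $s$–$t$ paths of a digraph whose interval weights have positive lower bounds can be enumerated with polynomial delay and in polynomial space.*

*Proof.* Assume that $t\neq s$ is reachable from $s$, and take $r=s$. Add an arc of weight $[0,0]$ from $t$ to every vertex other than $s$ and $t$. An $s$–$t$ path $P$ extends, by the new arcs to the vertices outside $P$, to an arborescence $T_P$ of the same weight.

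Any other arborescence containing $P$ has an additional arc of positive weight, so it is dominated by $T_P$. Every arborescence contains an $s$–$t$ path of the original digraph. Hence $P\mapsto T_P$ is a bijection between the two non-dominated sets. □

## 5 Hardness results

We now show that Theorem 1 does not carry over to all polynomially solvable problems, and that the common-head condition of Definition 1 cannot simply be dropped.

Under interval weights, the *favourable realization* of a solution puts its own edges at their lower bounds and all other edges at their upper bounds. As in Lemma 1, it maximises the advantage of that solution over every competitor at once. A solution is therefore non-dominated exactly when it is optimal under its favourable realization.

**Theorem 2.** *Unless P = NP, none of the following sets can be enumerated in output-polynomial time, even when all interval endpoints are polynomially bounded non-negative integers:*

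*(a) the non-dominated $s$–$t$ cuts of an undirected graph with interval weights;*

*(b) the non-dominated perfect matchings of a general graph with interval weights;*

*(c) the non-dominated arborescences of a digraph with interval weights, when arbitrary disjoint pairs of arcs may be required to have equal weights.*

*In case (a), deciding whether there are at least three non-dominated cuts is NP-complete.*

*Proof.* Each reduction produces an instance with a known, polynomially bounded number of non-dominated solutions if the answer is no, and with more if the answer is yes. Running an output-polynomial algorithm up to its time bound for that number would decide the instance. We reduce from Clique and from Bin Packing, which is strongly NP-complete [10].

**(a)** Let $(H,k)$ be a Clique instance with $2\le k\le|V(H)|$ and $\binom k2\le|E(H)|$. Let $I=V(H)\cup E(H)$. Give size $\sigma_i=|E(H)|+1$ to each vertex of $H$, and size $\sigma_i=1$ to each edge. Set
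$$W=\sigma(I),\qquad K=k(|E(H)|+1)+\tbinom k2\le W.$$
Call $Z\subseteq I$ *closed* if it contains both ends of each of its edges. Then $H$ has a $k$-clique if and only if some closed set has $\sigma(Z)=K$.

Take a binary variable $x_p$ for each $p\in I\cup\{a,b\}$. Let $\mathcal P$ consist of the pairs $(a,i)$ and $(i,b)$ for $i\in I$, and the pairs $(e,v)$ for each edge $e$ of $H$ and each end $v$ of $e$. For parameters $\xi_i\in[-\sigma_i,\sigma_i]$, consider
$$F(x)=\sum_{i\in I}\xi_ix_i+Kx_b+(K-W)x_a+4W\sum_{(p,q)\in\mathcal P}x_p(1-x_q).$$

Up to a constant, $F$ is a cut function. Indeed, $2x_p(1-x_q)=|x_p-x_q|+x_p-x_q$, so
$$F(x)=2W\sum_{(p,q)\in\mathcal P}|x_p-x_q|+\sum_p\lambda_px_p,$$
where the coefficients $\lambda_p$ range over independent intervals. Create an edge $pq$ of weight $2W$ for each $(p,q)\in\mathcal P$. For each $p$, create an edge $sp$ of weight $L$ and an edge $pt$ of weight $L+\lambda_p$, with $L$ a polynomially bounded integer that makes all weights positive. If $x_p=1$ means that $p$ is on the side of $s$, the cut weighs $F(x)+L(|I|+2)$.

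If $x_p>x_q$ for some $(p,q)\in\mathcal P$, then $F(x)\ge2W>0=F(\mathbf 0)$, so $x$ is dominated. The remaining vectors are $\mathbf 0$, $\mathbf 1$, and the indicator vectors $x^Z$ of $Z\cup\{b\}$ for closed sets $Z$. Their values are
$$F(\mathbf 0)=0,\qquad F(\mathbf 1)=\xi(I)+2K-W,\qquad F(x^Z)=\xi(Z)+K.$$
The vector $\mathbf 0$ is optimal for $\xi=\sigma$, and $\mathbf 1$ is optimal for $\xi=-\sigma$.

The favourable realization of $x^Z$ has $\xi=-\sigma$ on $Z$ and $\xi=\sigma$ elsewhere. Under it, no $x^{Z'}$ is better than $x^Z$. Writing $\Delta=K-\sigma(Z)$, we have $F(x^Z)=\Delta$, $F(\mathbf 0)=0$ and $F(\mathbf 1)=2\Delta$. So $x^Z$ is non-dominated exactly when $\Delta=0$.

A third non-dominated cut therefore exists if and only if $H$ has a $k$-clique. This question is in NP, since non-dominance is checked by one minimum cut computation.

**(b)** Take items of positive sizes $\sigma_1,\dots,\sigma_k$, with total $W$, and $q$ bins of capacity $C\le W$, where $2\le q\le k$. The graph has vertices $s,t$ and $k$ layers. Layer $i$ consists of $q$ disjoint edges $a_{ij}b_{ij}$, $1\le j\le q$, called *rungs*, each of weight $[0,\sigma_i]$. The other edges are *links* of two kinds:

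- the *free* links $sa_{1j}$, $b_{ij}a_{i+1,j'}$ and $b_{kj}t$, for all $i<k$ and all $j,j'$;
- the *straight* links $sb_{1j}$, $a_{ij}b_{i+1,j}$ and $a_{kj}t$, for all $i<k$ and all $j$.

Every link has weight $L=qW$, except that the free links at $s$ have weight $L+W-C$.

For $0\le i\le k$, the vertex $s$ and the first $i$ layers form a set of odd size. A perfect matching crosses each of these $k+1$ cuts, so it has at least $k+1$ links.

Suppose it has exactly $k+1$. Then links cover two vertices in each layer, and these must be the two ends of one rung. Arriving at $a_{ij}$ by a free link forces leaving from $b_{ij}$ by a free link. Arriving at $b_{ij}$ by a straight link forces leaving from $a_{ij}$ by a straight link. The matching is therefore one of the following:

- $Y_j$, for $1\le j\le q$, which uses straight links and omits rung $j$ in every layer;
- $N_\varphi$, for an assignment $\varphi$ of items to bins, which uses free links and omits rung $\varphi(i)$ in layer $i$.

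The weight of $Y_1$ is always below $(k+2)L$, so $Y_1$ dominates every matching with more than $k+1$ links. Each $Y_j$ is non-dominated, since it can attain the least possible weight $(k+1)L$.

Under its favourable realization, $N_\varphi$ weighs $(k+1)L+W-C$, and no $N_{\varphi'}$ weighs less. Under the same realization, $Y_j$ weighs $(k+1)L+W-\sigma(\varphi^{-1}(j))$. Hence $N_\varphi$ is non-dominated exactly when every bin has load at most $C$. There are more than $q$ non-dominated matchings if and only if a packing exists.

**(c)** Start from the same Bin Packing instance. Take $q$ internally disjoint $s$–$t$ paths $Y_1,\dots,Y_q$, each with $k+1$ arcs, the first of which has weight $1$. Add a route $s,c_0,c_1,\dots,c_k=t$ through new vertices. The arc $sc_0$ has weight $1+W-C$, and there are $q$ parallel arcs from $c_{i-1}$ to $c_i$. Pair the $j$-th of these with arc number $i+1$ of $Y_j$, and let their common weight range over $[1,1+\sigma_i]$.

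Every $s$–$t$ path uses at most one arc of each pair. Its advantage over all competitors is thus maximised by putting the pairs it uses at their lower bounds and all other pairs at their upper bounds.

Each $Y_j$ can attain the least possible weight $k+1$, so it is non-dominated. The other paths correspond to assignments $\varphi$. Under its best realization, such a path weighs $k+1+W-C$, and no other assignment path weighs less. Under the same realization, $Y_j$ weighs $k+1+W-\sigma(\varphi^{-1}(j))$. As in (b), there are more than $q$ non-dominated paths if and only if a packing exists.

The reduction in Corollary 1 uses only the positivity of the weights, so it transfers this conclusion to arborescences. □

## 6 Conclusions

Non-dominated arborescences can be listed with polynomial delay under interval weights and under local bounds. Efficient enumeration therefore requires neither a matroid structure nor a tractable test for possible arcs. Unless P = NP, it does not follow from efficient optimisation either, as cuts and matchings show.

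Two questions remain. The first is to reduce the delay, which we have not tried to optimise. The second concerns mixed graphs, in which an undirected edge has one imprecise weight shared by its two orientations. This ties together arcs with different heads, so Theorem 1 does not apply, and the pairs involved are more restricted than those used in Theorem 2(c).
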